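# Curvature Rewiring Moves Bottlenecks but Cannot Remove Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often run on a rewired input graph, with the aim of eliminating edges whose Balanced Forman Curvature (BFC) is close to −2. It has been unknown whether this is possible while the graph stays sparse and original neighbors stay close. We prove that on random graphs it is not. A rewiring with linearly many edges and no vertex of polynomial degree has almost as many such bottlenecks as the input has edges, however large the constant in its budget. On random $d$-regular graphs, whose typical curvature is $-2+4/d$, it cannot raise the minimum above $-2+8/d+o(1)$. Local rewirings of any density cannot exceed $-2+6/d+o(1)$, and the constant 6 is optimal as $d$ grows. Hubs raise the minimum to $-1+\Theta(1/d)$ at linear cost, but going further takes $n\exp(\Omega(\sqrt{\log n}))$ edges. The main tool is a deterministic inequality showing that a graph with few bottlenecks can be rebuilt from few of its edges.

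## 1 Introduction

GNNs compute by exchanging messages along edges [13]. When many messages share one edge, they must be compressed into a vector of fixed size, an effect known as oversquashing [2]. Topping et al. [18] related this effect to edges whose BFC is close to its infimum −2, and proposed to repair them by adding triangles and 4-cycles. Nguyen et al. [15] developed a similar method for Ollivier curvature.

Every repair creates new edges, which may need repairs of their own. The complete graph has no bottlenecks, but it is expensive. A low-degree expander has none either, but it separates nodes that were neighbors. Barbero et al. [5] therefore ask a rewiring to reduce oversquashing, preserve sparsity and respect locality. For the curvature objective, are these three demands compatible?

Known obstructions concern the sign of the curvature. Salez [17] proved that large bounded-degree expanders have negatively curved edges, and Deac et al. [10] brought this result to GNNs. Bai et al. [3] recently showed that non-negative Ollivier curvature and bounded degree force polynomial growth. These results leave room for the more modest goal of making bottlenecks less severe, which Caich and Abbahaddou [9] state explicitly. Expansion alone cannot rule out that goal, since bounded-degree expanders can have curvature arbitrarily close to zero.

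In this work, we show that the modest goal is also unattainable on random inputs. We first treat rewirings that add edges between nearby nodes, and obtain a deterministic bound with an optimal constant. We then treat arbitrary rewirings, which may add distant edges, delete edges and introduce virtual nodes. Finally, we determine the curvature that hubs can deliver. To our knowledge, these are the first results that keep curvature near −2 after rewiring.

## 2 Background

### 2.1 Graph Rewiring

A rewiring of a graph $G$ on $[n]$ is a simple graph $H$ whose vertex set contains $[n]$. Additional vertices are virtual nodes.

An edge of $G$ is *$R$-kept* if its endpoints are at distance at most $R$ in $H$, so that they can still communicate within $R$ layers. We write $\ell_R$ for the number of $R$-kept edges. If $H\supseteq G$, then $\ell_1=|E(G)|$.

A rewiring is *$r$-local* if its vertex set is $[n]$ and each of its edges joins vertices at distance at most $r$ in $G$. One batch of edges added between the neighborhoods of adjacent nodes, as in [15, 18], is 3-local.

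### 2.2 Ricci Curvature of Graphs

We denote the BFC of an edge $e$ by $\kappa(e)$ and its Ollivier curvature [16] by $\kappa^O(e)$. Both are defined in Appendix A.1. Both are at least −2, and both equal $-2+4/d$ on an edge of a $d$-regular graph that lies on no cycle of length at most five. Short cycles raise them, through common neighbors and through matchings between the two neighborhoods [6, 18]. Hehl and Münch [14] bound the first Betti number of a non-negatively curved graph once its short cycles are filled in. We will need bounds of this kind all the way down to curvature −2.

## 3 Curvature of Rewired Graphs and Its Relationship with Sparsity

**Setting and Notation.** The rewiring $H$ has $N$ vertices, $h$ edges and degrees $d_v\le\Delta$, where $\Delta\ge2$. Its open and closed neighborhoods are $\Gamma(v)$ and $\Gamma[v]$. For an edge $e=xy$ of $H$:

- $T_e=|\Gamma(x)\cap\Gamma(y)|$ is the number of triangles on $e$.
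- $Q_e$ is the bipartite graph of edges between $\Gamma(x)\setminus\Gamma[y]$ and $\Gamma(y)\setminus\Gamma[x]$, and $\nu_e$ is the size of its largest matching.
- $\lambda_e$ is the largest number of edge-disjoint $x$–$y$ paths of length at most four.
- $s_e=1/d_x+1/d_y$, so that $\sum_e s_e\le N$.

An edge is a *$\delta$-bottleneck* if $\kappa(e)<-2+\delta$. We write $\beta_\delta(H)$ for the number of these edges, and $\beta^O_\delta(H)$ for the corresponding number under $\kappa^O$. In all statements, $0<\delta\le3$.

**Data Model.** Fix $d\ge3$ and $A\ge1$. A *random input* is a random graph on $[n]$ with $M=dn/2$ edges, such that no single graph has probability above $(A/n)^M$. For suitable $A=A(d)$, this includes the uniform graph with $M$ edges and the uniform $d$-regular graph. The latter case follows because there are $\Theta_d\big((dn-1)!!/(d!)^n\big)$ such graphs [8]. "With high probability" refers to $n\to\infty$.

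**Local rewirings.** We begin by converting curvature into short detours. All proofs are given in Appendix A.2.

**Proposition 3.1.** Every edge $e$ with endpoint degrees $a\le b$ satisfies

$$\kappa(e)+2\le s_e\left(2+\tfrac32T_e+\nu_e\right),\qquad \kappa(e)\le-1+\frac1a+\frac{2a}{b},\tag{1}$$

$$\kappa^O(e)+1\le s_e(2+2T_e+\nu_e),\qquad \kappa^O(e)+2\le24\,s_e\lambda_e.\tag{2}$$

Each detour imposes a linear relation on the edges of $H$. A local rewiring cannot create such relations among input edges that lie on no short cycle. Comparing dimensions gives our first bound.

**Theorem 3.1.** Let $G$ be any graph on $[n]$ and let $H$ be an $r$-local rewiring. Let $\ell^*$ count the $R$-kept edges that lie on no cycle of $G$ of length at most $\max\{5r,Rr+1\}$. Then

$$\beta_\delta(H)\ge\ell^*-\frac{3n}{\delta},\qquad \beta^O_\delta(H)\ge\ell^*-\frac{96n}{\delta}.$$

Neither the number of added edges nor the degrees appear in this bound. The proof combines the use of cycle spaces modulo short cycles, as in Elek [11], with the trace argument behind Foster's resistance identity [12]. Related rank bounds appear in [4].

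**Arbitrary rewirings.** Distant edges can defeat the dimension argument on structured inputs (Proposition 4.2), so we must use the randomness of $G$. We show that a graph with few bottlenecks has a short description, which a random input does not have.

Call $S\subseteq E(H)$ a *seed set* if the remaining edges can be added one at a time, each closing a cycle of length at most five. This is a form of weak saturation [7].

**Theorem 3.2.** For every graph $H$ and every $F\subseteq E(H)$, there is a seed set of size at most

$$|F|+\sum_{e\notin F}\frac{1}{1+T_e/2+\nu_e/4}.$$

With $F=\emptyset$, the bound is exact for trees and complete graphs. Its proof reveals vertices in random order, as in the usual proof of the Caro–Wei bound [1]. To handle 4-cycles, it tracks how each neighborhood coalesces during this process.

**Lemma 3.1.** There is $C=C(d,A)$ such that, with high probability over a random input, the following holds. For every $R\ge1$ and every rewiring with $N\le M$ that has a seed set of size $k$,

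$$\ell_R\le k+\xi,\qquad\text{where}\quad \xi:=C\,(h+RM)\frac{\log\Delta}{\log n}.$$

Together, these statements give the main result.

**Theorem 3.3.** With high probability over a random input, every rewiring $H$ satisfies, for all $R\ge1$ and all $\delta$,

$$\beta_\delta(H)\ge\ell_R-\frac{4N}{\delta}-\xi.\tag{3}$$

The same lower bound holds for $\beta^O_{1+\delta}(H)$. Moreover, for every $p\in(0,1]$,

$$\beta^O_\delta(H)\ge\ell_R-ph-\frac{24N}{p^4\delta}-\xi.\tag{4}$$

To interpret (3), suppose that $N=n$, that $h=O(n)$, and that all input edges are $R$-kept with $R\log\Delta=o(\log n)$. Taking $\delta=8/(\varepsilon d)$ shows that at least $(1-\varepsilon-o(1))M$ edges have curvature below $-2+8/(\varepsilon d)$. These need not be edges of $G$. A method may repair every original edge, but it then creates almost as many new bottlenecks.

**Denser rewirings and hubs.** Theorem 3.3 becomes vacuous when degrees reach order $\log n/\log\log n$. If adjacent degrees are comparable, it suffices to describe a small part of $H$, and the range becomes much larger.

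**Theorem 3.4.** Fix $d\ge3$, $\Lambda\ge1$ and $\delta>8/d$. There is $c>0$ such that the following holds with high probability for a uniform $d$-regular graph $G$. If $H\supseteq G$ has vertex set $[n]$, adjacent degrees within a factor $\Lambda$, and no $\delta$-bottleneck, then $h>n\exp(c\sqrt{\log n})$.

By the second inequality in (1), curvature sufficiently above −1 forces comparable degrees. This removes the degree assumption.

**Corollary 3.1.** Fix $d\ge9$ and $\eta>0$. There is $c>0$ such that, with high probability for a uniform $d$-regular graph $G$, every $H\supseteq G$ on $[n]$ with $\min_e\kappa(e)\ge-1+1/d+\eta$ has more than $n\exp(c\sqrt{\log n})$ edges.

In particular, no polylogarithmic average degree suffices to reach non-negative BFC.

## 4 Constructions

### 4.1 The Best Attainable Curvature

Two simple rewirings nearly meet our bounds.

**Proposition 4.1.** Let $G$ be $d$-regular with $d\ge7$.

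1. There is a 2-local $H\supseteq G$ with degrees at most $(d+1)(d+3)/4$ and $\min_e\kappa(e)\ge-2+6/(d+5)$.
2. There is $H\supseteq G$ on $[n]$ with at most $3|E(G)|$ edges and $\min_e\kappa(e)\ge-1+1/(2d)$.

**Corollary 4.1.** For a uniform $d$-regular graph with $d\ge9$, the largest minimum BFC of a supergraph on $[n]$ obeys the following bounds with high probability.

| Allowed rewirings | Attained | Upper bound |
|---|---|---|
| $(\frac16\log_dn)$-local, any number of edges | $-2+\frac6{d+5}$ | $-2+\frac6d+o(1)$ |
| $O(n)$ edges, degrees $n^{o(1)}$ | $-2+\frac6{d+5}$ | $-2+\frac8d+o(1)$ |
| $n\exp(o(\sqrt{\log n}))$ edges, any degrees | $-1+\frac1{2d}$ | $-1+\frac1d+o(1)$ |

### 4.2 The Role of Each Assumption

The dependence of Theorem 3.3 on distances, virtual nodes and randomness is necessary.

**Proposition 4.2.**

1. For $3\le\Delta\le n$, there is a tree on $[n]$ with degrees at most $\Delta$, diameter $O(\log n/\log\Delta)$ and $\kappa>-1$ on every edge.
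2. Subdividing every edge of $G$ gives a rewiring with $N=n+|E(G)|$, $\ell_2=|E(G)|$ and $\kappa>-1$ on every edge.
3. Let $G$ be a $K$-fold cover of a $d$-regular graph of girth at least five, with $K\ge4$. Turning each fiber into a clique gives a $(K+d-1)$-regular graph with $\min_e\kappa(e)=-2(d-2)/(K+d-1)$.

By the first item, the condition $R\log\Delta=o(\log n)$ cannot be relaxed to $O(\log n)$.

## 5 Conclusions

**Practical Takeaways and Future Work.** Average curvature can give a misleading account of a rewiring. It can rise because many well-supported edges were added, while the number of bottlenecks stays almost the same. Reporting that number, including the new edges, would expose this. Our results also give a geometric reason to use hubs, which reach a curvature that sparse rewirings without hubs cannot.

The theorems concern the curvature objective. They do not bound prediction accuracy, and the link from curvature to sensitivity in [18] has further hypotheses that can fail in practice [19]. Three quantitative questions remain open:

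- Can the constant 4 in (3) be lowered to 3?
- How many edges, between $n\exp(c\sqrt{\log n})$ and $n^2$, does non-negative BFC require?
- Can the term $ph$ in (4) be removed, as it is for local rewirings?

**Closing Remarks.** On random inputs of large constant degree, a rewiring without hubs cannot be sparse, keep neighbors close and remove bottlenecks all at once. The obstruction applies to every rewiring algorithm, whatever its running time, because such a graph would describe the input in too few bits.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.

[3] S. Bai, H. Cheng and B. Hua. Bounded-degree graphs with nonnegative Ollivier-Ricci curvature have polynomial volume growth. arXiv:2612.08697, 2026.

[4] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC, 2011.

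[5] F. Barbero, A. Velingker, A. Saberi, M. Bronstein and F. Di Giovanni. Locality-aware graph rewiring in GNNs. ICLR, 2024.

[6] B. Bhattacharya and S. Mukherjee. Exact and asymptotic results on coarse Ricci curvature of graphs. *Discrete Mathematics*, 2015.

[7] B. Bollobás. Weakly $k$-saturated graphs. *Beiträge zur Graphentheorie*, 1968.

[8] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1980.

[9] R. Caich and Y. Abbahaddou. Local-global geometric insights for graph neural networks via entropic curvature. arXiv:2607.22381, 2026.

[10] A. Deac, M. Lackenby and P. Veličković. Expander graph propagation. LoG, 2022.

[11] G. Elek. The combinatorial cost. *L'Enseignement Mathématique*, 2007.

[12] R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.

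[13] J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals and G. Dahl. Neural message passing for quantum chemistry. ICML, 2017.

[14] M. Hehl and F. Münch. Betti number estimates for non-negatively curved graphs. Preprint, 2025.

[15] K. Nguyen et al. Revisiting over-smoothing and over-squashing using Ollivier-Ricci curvature. ICML, 2023.

[16] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 2009.

[17] J. Salez. Sparse expanders have negative curvature. *Geometric and Functional Analysis*, 2022.

[18] J. Topping, F. Di Giovanni, B. Chamberlain, X. Dong and M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. ICLR, 2022.

[19] F. Tori, V. Holst and V. Ginis. The effectiveness of curvature-based rewiring and the role of hyperparameters in GNNs revisited. ICLR, 2025.

## A Appendix

Appendix A.1 defines the two curvatures. Appendix A.2 proves the results of Section 3, and Appendix A.3 verifies the constructions.

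### A.1 Ricci curvature of graphs

Let $e=xy$ have endpoint degrees $a\le b$. Let $q_e$ be the number of non-isolated vertices of $Q_e$, and let $\gamma_e$ be its maximum degree. The BFC [18] is zero if $a=1$. Otherwise,

$$\kappa(e)=\frac2a+\frac2b-2+\frac{2T_e}{b}+\frac{T_e}{a}+\frac{q_e}{\gamma_eb},$$

where the last term is zero if $Q_e$ has no edges. The Ollivier curvature is

$$\kappa^O(e)=1-\min_\pi\sum_{u,v}\pi(u,v)\operatorname{dist}_H(u,v),$$

where $\pi$ ranges over couplings of the uniform distributions on $\Gamma(x)$ and $\Gamma(y)$.

### A.2 Proofs

#### Proposition 3.1 (curvature gives detours)

*Proof.* We drop the subscript $e$. Both bounds in (1) are immediate if $a=1$, so suppose $a\ge2$. By König's theorem, $Q$ has a vertex cover of size $\nu$. It therefore has at most $\gamma\nu$ edges, and $q\le2\gamma\nu$. Hence

$$\kappa+2\le\frac{2+T}{a}+\frac{2(1+T+\nu)}{b}.$$

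The first bound follows from $1/a+2/b\le3s/2$ and $2/b\le s$. The second follows from $1+T+\nu\le a$.

For (2), let $\pi$ be an optimal coupling. Then $\kappa^O+1=\sum\pi(u,v)(2-\operatorname{dist}(u,v))$. Pairs with $u\in\Gamma[y]$ or $v\in\Gamma[x]$ have mass at most $(1+T)s$ and weight at most 2. Any other pair has positive weight only if it is an edge of $Q$, and then its weight is 1. The vertex cover bounds the mass of these pairs by $\nu s$. This proves the first inequality.

Let $\mu$ be the mass of pairs at distance at most two, so that $\kappa^O+2\le3\mu$. For each such pair, follow $xu$, a shortest $u$–$v$ path, and $vy$. This walk contains an $x$–$y$ path of length at most four, every edge of which touches $u$ or $v$. A fixed edge is therefore used by pairs of total mass at most $2s$. A maximal edge-disjoint family of these paths has at most $4\lambda$ edges and shares an edge with every one of the paths. Thus $\mu\le8\lambda s$. ∎

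#### Theorem 3.1 (local rewirings)

*Proof.* Orient the edges of $H$, and view vectors in $\mathbb R^{E(H)}$ as antisymmetric edge functions. Let $Z$ be the subspace of functions that sum to zero along every closed walk of length at most five. We bound its dimension from both sides.

*Lower bound.* Let $g$ be an antisymmetric edge function on $G$ supported on the $\ell^*$ edges in the statement. It sums to zero along each closed walk of length at most $\max\{5r,Rr+1\}$. Indeed, such a walk decomposes into cycles of at most that length and pairs of opposite steps.

For each oriented edge $uv$ of $H$, fix a $u$–$v$ path in $G$ of length at most $r$. Let $f(uv)$ be the sum of $g$ along it. Then $f\in Z$. For an $R$-kept edge $xy$, summing $f$ along an $H$-path of length at most $R$ from $x$ to $y$ returns $g(xy)$. The map $g\mapsto f$ is thus injective, and $\dim Z\ge\ell^*$.

*Upper bound.* Let $\Pi$ be the orthogonal projection onto $Z$. Then $\dim Z=\sum_e\|\Pi\mathbf 1_e\|^2$, and each term is at most 1.

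Suppose that the endpoints of $e$ are joined by edge-disjoint paths of lengths $L_i\le4$. Put $c=\sum_i1/L_i$, and let $\theta$ send flow $1/(cL_i)$ along path $i$. For all $f\in Z$ we have $\langle\theta,f\rangle=f(e)$. Hence $\Pi\theta=\Pi\mathbf 1_e$, and

$$\|\Pi\mathbf 1_e\|^2\le\|\theta\|^2=1/c.$$

Using $e$, its triangles and a maximum matching of $Q_e$ gives $c=1+T_e/2+\nu_e/3$. If $\kappa(e)\ge-2+\delta$, then (1) gives $1/c\le3s_e/\delta$. Summing over edges yields $\dim Z\le\beta_\delta(H)+3n/\delta$.

For Ollivier curvature, we can take $c\ge\lambda_e/4$. Then (2) gives $1/c\le96s_e/\delta$ on every edge with $\kappa^O(e)\ge-2+\delta$. ∎

#### Theorem 3.2 (small seed sets)

*Proof.* Declare the edges of $F$ to be seeds, and process the vertices in uniformly random order. An edge is *known* if it is a seed or has already been added by closing a short cycle. We maintain that all edges at processed vertices are known.

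For a vertex $y$ and a set $P\not\ni y$, define an auxiliary graph $L_y(P)$ on $\Gamma[y]$ as follows:

- Join $x$ to $y$ whenever $xy\in F$.
- For each $v\in P$, join all pairs in $\Gamma[v]\cap\Gamma[y]$.

A component is *open* if it does not contain $y$.

Suppose that $P$ has been processed and $y$ is next. Adjacent vertices of $L_y(P)$ are joined by a known path of length at most two. In each open component, choose a vertex $x$ and make $xy$ a seed. If $zy$ is known, or $z=y$, then every neighbor $x'\ne y$ of $z$ in $L_y(P)$ has a known path to $y$ of length at most three. So $x'y$ is known or can be added. Continuing through each component makes all edges at $y$ known.

Let $X_y$ be the number of open components when $y$ is processed. The seed set has size at most $|F|+\sum_yX_y$. Fix $y$ and define

$$\varphi(x)=\frac1{2+T_{xy}+\nu_{xy}/2},\qquad \varphi(B)=\min_{x\in B}\varphi(x),\qquad \Phi(P)=\sum_{B\text{ open in }L_y(P)}\varphi(B).$$

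Let $j(P)$ be the number of open components, and let $U=V(H)\setminus P$. We claim that

$$j(P)\le\Phi(P)+\sum_{v\in U\setminus\{y\}}\big(\Phi(P)-\Phi(P\cup\{v\})\big).\tag{5}$$

Adding $v$ merges all components that meet $\Gamma[v]$. If these include the component of $y$, then $\Phi$ loses the whole weight of the open ones. If there are at least two and all are open, it loses their total weight minus the smallest, which is at least half the total. We may therefore distribute the decrease among open components $B$ as follows:

- $B$ receives $\varphi(B)$ if $\Gamma[v]$ meets $B$ and contains $y$.
- Otherwise, $B$ receives $\varphi(B)/2$ if $\Gamma[v]$ meets $B$ and another component.

Let $x$ minimize $\varphi$ on $B$. The vertex $x$ and each of the $T_{xy}$ common neighbors of $x$ and $y$ give $B$ its full weight. Next, consider an edge $cz$ of a maximum matching of $Q_{xy}$, with $c\in\Gamma(x)$ and $z\in\Gamma(y)$. If $z\in B$, then $v=z$ gives the full weight. If $z\notin B$, then $v=c$ gives at least half.

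These $1+T_{xy}+\nu_{xy}$ vertices are distinct and differ from $y$. None lies in $P$, because the closed neighborhood of each meets two components. Thus $B$ receives at least $\varphi(B)(1+T_{xy}+\nu_{xy}/2)$. Together with its term in $\Phi(P)$, this is 1. Summing over $B$ proves (5).

We now show by induction on $|U|$ that the expectation of $X_y$, given that the first $|P|$ vertices form $P$, is at most $\Phi(P)$. The next vertex is uniform in $U$. By the induction hypothesis and (5), the expectation is at most

$$\frac1{|U|}\Big(j(P)+\sum_{v\in U\setminus\{y\}}\Phi(P\cup\{v\})\Big)\le\Phi(P).$$

This also covers the base case $U=\{y\}$. Taking $P=\emptyset$ gives $\mathbb EX_y\le\sum_{x\in\Gamma(y):\,xy\notin F}\varphi(x)$. Each edge is counted at both endpoints, so

$$\sum_y\mathbb EX_y\le\sum_{e\notin F}\frac1{1+T_e/2+\nu_e/4}.\tag{6}$$

Some order does at least as well as this expectation. ∎

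#### Lemma 3.1 (random inputs need many seeds)

*Proof.* We may take $V(H)=[N]$ and $\Delta,R\le M$. A violation also requires $k<\ell_R\le M$. There are thus polynomially many choices of $(N,h,\Delta,R,k,\ell_R)$. Fix one, and write $\ell=\ell_R$.

*Counting rewirings.* Number the neighbors of each vertex in increasing order. A path from a given vertex is then a word in these neighbor numbers. Encode $H$ by:

- its seed set;
- its degree sequence;
- for each vertex $v$ and each $i\le d_v$, either a mark saying that the edge to the $i$th neighbor is a seed, or a word of length 2, 3 or 4.

The word describes a path from $v$ to that neighbor using seeds and edges added earlier.

This code determines $H$, although it omits the order of additions. To see this, take two graphs with the same code. They agree at all marked positions, since these list the seed neighbors in increasing order. Induction along the addition order of the first graph shows that they agree at every other position.

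There are at most $N^{2k}/k!\le N^ke^N$ seed sets. Since $\Delta+1\le\Delta^2$ and $1+\Delta^2+\Delta^3+\Delta^4\le\Delta^5$, there are at most $N^ke^N\Delta^{2N+10h}$ rewirings.

*Counting inputs.* Given $H$, at most $n\Delta^R$ pairs in $[n]$ are within distance $R$. The kept edges can be chosen in at most $(n\Delta^R)^\ell/\ell!\le e^n\Delta^{RM}$ ways. The other edges can be chosen in at most $n^{M-\ell}e^n$ ways.

Using $n\le N\le M$ and $N^k\le n^kd^M$, the probability of all these inputs is at most

$$n^{k-\ell}(Ade^3)^M\Delta^{10h+3RM}.$$

If $\ell>k+\xi$, then $n^{k-\ell}<\Delta^{-C(h+RM)}$. With $C=10+\log_2(Ade^4)$, the probability is at most $e^{-M}$. A union bound over the parameters completes the proof. ∎

#### Theorem 3.3 (arbitrary rewirings)

*Proof.* If $N>M$, the claimed lower bounds are negative. Otherwise, by Lemma 3.1, it suffices to find small seed sets.

Let $F$ be the set of $\delta$-bottlenecks. By (1), every other edge satisfies

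$$\frac1{1+T_e/2+\nu_e/4}\le\frac{4s_e}{\delta}.\tag{7}$$

Theorem 3.2 gives a seed set of size at most $\beta_\delta(H)+4N/\delta$, which proves (3). By (2), inequality (7) also holds when $\kappa^O(e)\ge-1+\delta$. This gives the bound for $\beta^O_{1+\delta}$.

For (4), sample each edge independently with probability $p$. Take as seeds the sampled edges, the edges with $\kappa^O<-2+\delta$, and every other edge whose endpoints have no sampled path of length at most four. By (2), an edge belongs to the last group with probability at most

$$(1-p^4)^{\lambda_e}\le\frac1{p^4\lambda_e}\le\frac{24s_e}{p^4\delta}.$$

The expected number of seeds is at most $ph+\beta^O_\delta(H)+24N/(p^4\delta)$. ∎

#### Theorem 3.4 (denser rewirings)

We first show that a sparse random set produces short paths in $L_y$. From here on, $F=\emptyset$.

**Lemma A.1.** Let $q\ge1$ be an integer such that $1+T_e+\nu_e\ge16q$ for every edge at $y$. Let $P$ contain each vertex other than $y$ independently with probability $p$. For each $x\in\Gamma(y)$, the distance from $x$ to $y$ in $L_y(P)$ is at most $\log_2q+2$, except with probability $(q+1)e^{-pq/3}$.

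*Proof.* Couple $P$ so that it contains three independent sets $P_1,P_2,P_3$, each of density $p/3$.

Call $z\in\Gamma(y)$ *triangular* if $1+T_{zy}\ge8q$. Every other $z\in\Gamma(y)$ has a matching of size $8q$ in $Q_{zy}$. Fix one. Call its endpoints in $\Gamma(z)$ the *centers* of $z$, and their partners in $\Gamma(y)$ its *targets*.

We grow a tree from $x$, reserving centers as we go. A non-triangular vertex is *saturated* once at least $4q$ of its centers are reserved. Triangular vertices count as unsaturated. Whenever an unsaturated vertex $z$ enters the tree, starting with $x$, we do the following.

1. If $z$ is triangular, stop.
2. Reserve two disjoint blocks of $2q$ previously unreserved centers of $z$, and call $z$ their owner. Now $z$ is saturated.
3. If at least $q$ vertices are saturated, stop.
4. Take the oldest unexposed block. Its targets are distinct, so at least $q$ are unsaturated. Expose $P_1$ on the block, and choose a center in $P_1$ with an unsaturated target. Add this target as a child of the owner.

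The blocks are disjoint, so each use of step 4 fails with conditional probability at most $e^{-pq/3}$. The tree is binary, grows in breadth-first order and has at most $q$ vertices. Its depth is therefore at most $\log_2q$. Its edges belong to $L_y(P)$.

If we stop at a triangular vertex $z$, then $P_2$ contains $z$ or a common neighbor of $z$ and $y$, except with probability $e^{-pq/3}$. This joins $z$ to $y$.

Otherwise, $P_2$ contains a saturated vertex $z$, with the same bound on failure. This joins $z$ to $y$. With that bound once more, $P_3$ contains a reserved center of $z$. This center is also adjacent to its owner, so $z$ is within one step of the tree.

In total, at most $q+1$ steps can fail. ∎

*Proof of Theorem 3.4.* Let $G$ satisfy the conclusion of Lemma 3.1. Suppose that $H$ meets the hypotheses and has $h\le n\exp(c\sqrt{\log n})$. We construct a subgraph $H'$ that contradicts the lemma.

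Put $D=\exp(2c\sqrt{\log n})$ and $K=2000(\Lambda/\delta)\log D$. At most $2n/\sqrt D$ vertices have degree above $D$. Give the vertices independent uniform times $\tau_v\in[0,1]$, and set

$$P_y=\{v\ne y:\tau_v\le K/d_y\}.$$

Call $y$ *good* if $d_y\le D$ and every vertex of $L_y(P_y)$ is within distance $\log_2D+2$ of $y$.

*Most vertices are good.* Let $d_y\le D$. If $d_y\le K$, then $P_y$ contains every neighbor of $y$, and $y$ is good. Otherwise, (1) and $s_e\le2\Lambda/d_y$ give $1+T_e+\nu_e\ge\delta d_y/(4\Lambda)$ for every edge at $y$. Apply Lemma A.1 with $p=K/d_y$ and $q=\lfloor\delta d_y/(64\Lambda)\rfloor$. For large $n$, we have $pq/3\ge\delta K/(384\Lambda)\ge5\log D$. A union bound over neighbors shows that $y$ is good except with probability $D^{-2}$.

*The subgraph.* Call $v$ *active* if $d_v\le\Lambda^2D$ and $\tau_v\le\Lambda^2K/d_v$. Let $H'$, on $[n]$, consist of all edges with an active endpoint. Its degrees are at most $\Lambda^3D$, and its expected number of edges is at most $\Lambda^2Kn$.

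Only vertices within distance two of $y$ affect $L_y$. If $d_y\le D$, every such vertex in $P_y$ is active. So each input edge with a good endpoint is $R$-kept by $H'$, for $R=\lceil2\log_2D+4\rceil$. As $G$ is $d$-regular, $\mathbb E\ell_R=M-o(n)$.

*Its seeds.* Process the active vertices in increasing time. If an active vertex is not good, make all its edges seeds. The expected number of these seeds is at most

$$\frac{2n}{\sqrt D}\,\Lambda^2K+n\cdot D\cdot D^{-2}=o(n).$$

At a good active vertex $y$, use the procedure of Theorem 3.2, with the earlier active vertices as the processed set. It uses only edges of $H'$. There are two cases.

- If $\tau_y>K/d_y$, every relevant vertex of $P_y$ has been processed. The auxiliary graph is connected, so no seed is needed.
- If $\tau_y\le K/d_y$, every earlier vertex within distance two is active. At most $X_y$ seeds are needed, where $X_y$ refers to the time order on all of $H$.

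By (6) and (7), the number $k$ of seeds satisfies $\mathbb Ek\le4n/\delta+o(n)$.

Lemma 3.1 holds for every outcome of $H'$. Taking expectations gives

$$\frac{dn}2\le\frac{4n}{\delta}+o(n)+C'n\frac{(\log D)^2}{\log n}=\left(\frac4\delta+4C'c^2+o(1)\right)n,$$

where $C'$ depends only on $d$, $\Lambda$ and $\delta$. Since $\delta>8/d$, this is false for small enough $c$. ∎

#### Corollary 3.1 (curvature above −1)

*Proof.* All degrees in $H$ are at least $d$. The second inequality in (1) therefore gives $2a/b\ge\eta$ on every edge. Apply Theorem 3.4 with $\Lambda=\max\{1,2/\eta\}$ and $\delta=1>8/d$. ∎

### A.3 Details on the constructions

We use the following consequence of the definition. If both endpoint degrees are at least two and at most $b$, then

$$\kappa(e)+2\ge\frac{4+3T_e}{b}.\tag{8}$$

#### Proposition 4.1

*Proof.* For the first item, orient $G$ so that in-degree and out-degree differ by at most one at each vertex. Turn each vertex together with its out-neighbors into a clique. The result is 2-local and contains $G$.

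Each vertex lies in at most $(d+3)/2$ of these cliques, and each gives it at most $(d+1)/2$ neighbors. Every edge lies in at least $(d-3)/2$ triangles. By (8),

$$\kappa+2\ge\frac{6d-2}{(d+1)(d+3)}\ge\frac6{d+5}\qquad(d\ge7).$$

For the second item, choose $d$ hubs and join them to all vertices. This adds at most $dn=2|E(G)|$ edges. Non-hubs have degree at most $2d$, so an edge between two of them has $\kappa\ge-1/2$ by (8). An edge between a hub and a non-hub of degree $a$ has $T_e=a-1$, so $\kappa\ge-1+1/a\ge-1+1/(2d)$. Edges between hubs have positive curvature. ∎

#### Corollary 4.1

*Proof.* Proposition 4.1 gives the attained values.

In the configuration model, the expected number of $j$-cycles is $O((d-1)^j/j)$, uniformly for $j=O(\log n)$. The graph is simple with probability bounded below [8]. Hence, with high probability, only $o(n)$ edges of $G$ lie on cycles of length at most $\frac56\log_dn$. Theorem 3.1 with $R=1$ then gives $\beta_\delta>0$ for each fixed $\delta>6/d$, which proves the first row.

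In the second row, $\xi=o(n)$, and (3) gives $\beta_\delta>0$ for each fixed $\delta>8/d$. The third row follows from Corollary 3.1. ∎

#### Proposition 4.2

*Proof.* An edge with an endpoint of degree at most two has $\kappa>-1$. This proves the second item. For the first, take the rooted tree whose vertices have $\Delta-1$ children at even depths and one child at odd depths. Keep its first $n$ vertices in breadth-first order.

For the third item, let $e$ be an edge of $G$. The girth assumption gives $T_e=0$, and shows that the edges of $Q_e$ are exactly the other $K-1$ matching edges between the two fibers. Thus $\kappa(e)+2=(2K+2)/(K+d-1)$, which is the stated value. By (8), an edge inside a fiber has $\kappa+2\ge(3K-2)/(K+d-1)$. This is at least as large when $K\ge4$. ∎
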